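\documentclass[11pt]{article}

\usepackage{amsthm,amsmath,amssymb}
\usepackage[numbers]{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\title{On robust stopping times without a clock}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\PP}{\mathbf{P}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\Dc}{\Delta^{\rm c}}

\begin{document}

\maketitle

\begin{abstract}
Independent observations switch from a known density $p_0$ to a known density $p_1$ at an unknown time $\theta$, and the probability of ever raising a false alarm must not exceed $\alpha$. Golubev and Safarian observed that the classical recursive procedures either violate this constraint or have a delay linear in $\theta$. By letting the CUSUM threshold depend on time, they obtained the delay $(1+o(1))\mu_1^{-1}\log\theta$, where $\mu_1$ is the Kullback--Leibler divergence. We determine what can be achieved without a clock, that is, by one real statistic with a fixed monotone update and a fixed threshold. A logarithmic delay is still possible, but the best bound valid for all large $\theta$ is exactly four times larger:
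\[
\frac{\log\theta}{\mu_1}\biggl[4-\frac{(\log 2)^2+o(1)}{(\log\log\theta)^2}\biggr].
\]
Here the delay is conditional on no false alarm. We find all further iterated-logarithm terms of this expansion. We also show that every monotone recursion is asymptotically matched by a member of an explicit family of CUSUM statistics with permeable floors. In the Wiener model the same results hold for one-dimensional diffusion statistics, with no monotonicity assumption.
\end{abstract}

\section{Introduction}

Suppose that $X_1,X_2,\ldots$ are independent and that $X_k$ has density $p_0$ for $k<\theta$ and density $p_1$ for $k\ge\theta$. The densities are known and $\theta\in\{1,2,\ldots\}$ is not. We write $\PP_\theta$, $\EE_\theta$ for the corresponding probability and expectation, with $\theta=\infty$ when there is no change. Put
\[
Z_k=\log\frac{p_1(X_k)}{p_0(X_k)},\qquad \mu_1=\EE_1Z_1 .
\]
Our only assumptions on the densities are $\mu_1>0$ and $\EE_1Z_1^2<\infty$.

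A stopping time $\tau$ will be judged by
\begin{itemize}
\item its \textit{false alarm probability} $\alpha(\theta;\tau)=\PP_\theta\{\tau<\theta\}$;
\item its \textit{conditional delay}
\[
\Dc(\theta;\tau)=\EE_\theta(\tau-\theta\mid\tau\ge\theta)
=\frac{\EE_\theta(\tau-\theta)_+}{1-\alpha(\theta;\tau)} .
\]
\end{itemize}
We condition so that false alarms do not count as instant detections. Following Golubev and Safarian \cite{GS}, we want a small delay at every $\theta$, with no prior information about $\theta$, under the constraint
\begin{equation}\label{fa}
\sup_{\theta}\alpha(\theta;\tau)=\PP_\infty\{\tau<\infty\}\le\alpha .
\end{equation}
The known procedures fall into two groups.

\subsection{Recursive stopping times}

The standard detectors keep one number and update it in the same way at every step. We call a stopping time \textit{recursive} if it has the form
\begin{equation}\label{rec}
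S_k=f(S_{k-1},X_k,U_k),\qquad \tau=\min\{k:S_k\ge A\},
\end{equation}
where $S_k$ is real and $f$ is measurable and nondecreasing in its first argument. The $U_k$ are i.i.d.\ randomizers, the initial value $S_0<A$ may be random, and $S_0$, $(U_k)$, $(X_k)$ are independent. Monotonicity says that of two runs receiving the same data, the one closer to the alarm stays closer. No continuity is required.

This class contains
\begin{itemize}
\item the one-sided likelihood ratio test, $S_k=S_{k-1}+Z_k$;
\item CUSUM \cite{Page}, $S_k=\max\{S_{k-1}+Z_k,0\}$;
\item the Shiryaev--Roberts procedure \cite{Shir,R66}, $S_k=(1+S_{k-1}){\rm e}^{Z_k}$;
\item the Bayes procedure for a geometric prior with parameter $\gamma$ \cite{Shir}, $S_k=(\gamma+S_{k-1}){\rm e}^{Z_k}/(1-\gamma)$;
\item Shewhart charts and exponentially weighted moving averages.
\end{itemize}
The first four are examined in \cite{GS}. The first satisfies \eqref{fa}, but its statistic drifts away before the change and its delay is linear in $\theta$. The next three have bounded delays, but under $\PP_\infty$ they stop with probability one.

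\subsection{Stopping times with a clock}

The remedy in \cite{GS} is to compare CUSUM with a threshold growing like $\log k$. This gives \eqref{fa} together with a delay bound $(1+o(1))\mu_1^{-1}\log\theta$, whose lower order terms are iterated logarithms. Averaged over a geometric prior, this is the Bayes delay to first order as $\gamma\to0$, although $\gamma$ is not used. Time-dependent weights were used earlier for the constraint \eqref{fa} by Tartakovsky \cite{T}. Recent lower bounds show that no stopping time avoids a delay of order $\mu_1^{-1}\log\theta$ \cite{SR,LPO}.

All these procedures need to know the current time. This leaves open whether the failure of the classical recursions is an accident of their design, or whether robustness with respect to $\theta$ requires a clock. The corresponding question is classical in finite-memory hypothesis testing, where time-varying machines can make the error vanish and time-invariant ones in general cannot \cite{C,HC,BOS}. Those results rest on the finiteness of the state space. They do not apply to \eqref{rec}, where the state has unlimited precision. We know of no earlier lower bound specific to this class under \eqref{fa}, and of no earlier member of it with logarithmic delay.

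We show that a clock is not needed for a logarithmic delay, and that doing without one costs exactly a factor of four, for every pair $p_0,p_1$.

\section{Robust recursive stopping times}

Below, $K$ denotes positive constants that may change from line to line. Unless stated otherwise, they depend only on $p_0$ and $p_1$.

The idea of the construction is to replace the single floor of CUSUM by a sequence of permeable floors. Let $B\subset(-\infty,0)$ be locally finite and unbounded, and let $\lfloor s\rfloor_B$ be the largest point of $B$ strictly below $s$. Define
\begin{equation}\label{stair}
\begin{split}
&S_0=0,\qquad S_k=\max\bigl\{S_{k-1}+Z_k,\ \lfloor S_{k-1}\rfloor_B\bigr\},\\
&\tau=\min\{k:S_k\ge\log(2/\alpha)\}.
\end{split}
\end{equation}
This stopping time is recursive and nonrandomized. The statistic rises freely, but on its way down it must stop at every point of $B$. A tight cluster of points therefore acts as a floor that gives way only after a long run of negative increments. The use of runs to produce rare transitions is familiar from finite-memory testing \cite{C}.

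Take integers $0=H_0<H_1<H_2<\cdots$ and put
\[
a_j=-(H_1+\cdots+H_j),\qquad r=\PP_\infty\{Z_1<0\mid Z_1\ne0\}\in(0,1).
\]
Let $n_j$ be the largest integer with $r^{-n_j}\le\kappa\,{\rm e}^{H_j}$, where $\kappa=\kappa(p_0,p_1)>0$ is specified in the proof. Call $j\ge1$ \textit{active} if $n_j\ge1$. For each active $j$, choose $\epsilon_j\in(0,1/2]$ such that
\begin{equation}\label{eps}
\PP_\infty\bigl\{|Z_1|\le\epsilon_j\bigm| Z_1\ne0\bigr\}\le\frac{r^{n_j}}{2n_j},
\end{equation}
and place $n_j$ points in the interior of $I_j=[a_j-\epsilon_j,a_j]$. With $B$ the set of all these points, we call \eqref{stair} a \textit{staircase CUSUM} and denote it by $\tau^\alpha_H$.

\begin{thm}\label{th-stair}
For $\alpha\le1/2$, the stopping time $\tau_H^\alpha$ satisfies \eqref{fa}, and for all $\theta\ge1$
\begin{equation}\label{upper}
\mu_1\Dc(\theta;\tau_H^\alpha)\le\log\frac1\alpha+K+\sum_{j\ge1}H_j\min\bigl\{1,K\theta{\rm e}^{-H_{j-1}}\bigr\}.
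\end{equation}
In particular, if $H_j=2^j$ for $j\ge1$, then
\begin{equation}\label{four}
\mu_1\Dc(\theta;\tau_H^\alpha)\le 4\log\theta+\log\frac1\alpha+K .
\end{equation}
\end{thm}

Our main result says that no recursion does essentially better than a staircase. Call a sequence $h=(h_j)$ of positive integers \textit{admissible} if it is strictly increasing and $h_{j+1}=O(h_j^2)$. Define
\[
C_h(x)=h_1+\cdots+h_J,\qquad\text{where } J=\min\{j:h_j\ge x\}.
\]
This is the total cost of submitting the bids $h_1,h_2,\ldots$ until one of them reaches an unknown price $x$.

\begin{thm}\label{th-main}
{\rm(a)} For every recursive stopping time $\tau$ there is an admissible $h$ with the following property. If $N\ge2$ and $\alpha(N;\tau)\le\alpha<1$, then
\[
\mu_1\Dc(\theta;\tau)\ge\bigl[1-K(\log N)^{-1/6}\bigr]\,C_h(\log N)
\]
for all $\theta\le N$, with at most $KN/(\log N)^2$ exceptions. Here $K$ depends only on $p_0$, $p_1$ and $\alpha$.

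{\rm(b)} For every admissible $h$ and every $\alpha\in(0,1)$ there is a staircase CUSUM $\tau$ satisfying \eqref{fa} such that, as $\theta\to\infty$,
\[
\mu_1\Dc(\theta;\tau)\le\bigl[1+O\bigl((\log\theta)^{-1/6}\bigr)\bigr]\,C_h(\log\theta).
\]
\end{thm}

Thus, for any recursive $\tau$ satisfying \eqref{fa}, some staircase CUSUM satisfies \eqref{fa} and has delay at most $(1+o(1))\Dc(\theta;\tau)$ outside a set of $\theta$ of density zero.

The mechanism behind (a) is as follows. To have a small delay at times of order ${\rm e}^x$, the statistic must be able to linger in some region for about ${\rm e}^x$ steps. Later it has to move further down, in order to avoid a false alarm. By monotonicity, every later excursion that climbs back to this region lingers there again, and so gets ${\rm e}^x$ more chances to cause a false alarm. Compensating for this requires $x$ more units of log-likelihood. Hence every time scale that was served in the past is paid for in all later delays.

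It remains to optimize over $h$. Let $L_0(t)=t$ and $L_{i+1}(t)=\log L_i(t)$. For $m\ge0$, $c>0$ and large $t$, put
\[
q_{m,c}(t)=\sum_{i=0}^{m-1}\frac1{[L_0(t)\cdots L_i(t)]^2}+\frac{c}{[L_0(t)\cdots L_m(t)]^2}.
\]

\begin{thm}\label{th-four}
Let $\alpha\in(0,1)$ and $m\ge0$. A recursive stopping time satisfying \eqref{fa} and
\[
\Dc(\theta;\tau)\le\frac{\log\theta}{\mu_1}\Bigl[4-(\log2)^2\,q_{m,c}(\log\log\theta)\Bigr]\quad\text{for all large }\theta
\]
exists if and only if $c\le1$. In particular, over recursive stopping times satisfying \eqref{fa},
\[
\min_\tau\ \limsup_{\theta\to\infty}\frac{\mu_1\Dc(\theta;\tau)}{\log\theta}=4 .
\]
\end{thm}

\noindent
\textbf{Remark.} The identity $\min_h\limsup_x C_h(x)/x=4$ is the known solution of the online bidding problem, see \cite{CKNY}. In that problem randomization lowers $4$ to ${\rm e}$. Here it does not, since Theorem \ref{th-main} covers randomized recursions. The functions $q_{m,c}$ come from the oscillation criteria of Kneser and Hille \cite{H}.

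\medskip
\noindent
\textbf{Remark.} The pair formed by CUSUM and $-k$ is a monotone recursion in the plane. It can also be encoded in one real number by a nonmonotone map. So the rule of \cite{GS} shows that in discrete time neither dimension one nor monotonicity can be dropped.

\medskip
In continuous time monotonicity is automatic. Suppose we observe
\[
dY_t=\delta\,\mathbf 1\{t>\theta-1\}\,dt+dW_t,
\]
where $W$ is a Wiener process and $\delta\ne0$. This is a case of our model, with $X_k$ the path of increments of $Y$ on $[k-1,k]$ and $\mu_1=\delta^2/2$. A \textit{diffusion stopping time} is the first time, rounded up to an integer, at which a solution of
\[
dS_t=b(S_t)\,dt+\sigma(S_t)\,dY_t,\qquad S_0<A,
\]
reaches $A$. Here $b$ and $\sigma$ are arbitrary locally Lipschitz functions, and a solution that explodes to $-\infty$ stays there.

\begin{thm}\label{th-wiener}
In the Wiener model, Theorem \ref{th-main}{\rm(a)} holds for every diffusion stopping time. The bounds of Theorems \ref{th-stair} and \ref{th-main}{\rm(b)} are achieved by diffusion stopping times. Consequently, Theorem \ref{th-four} holds for this class.
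\end{thm}

Finally, we return to robustness with respect to the prior. Let $\theta$ be random with $\PP\{\theta=k\}=\gamma(1-\gamma)^{k-1}$, and put $\bar\Delta_\gamma(\tau)=\EE(\tau-\theta\mid\tau\ge\theta)$. The Bayes procedure is recursive and has delay about $\mu_1^{-1}\log[1/(\gamma\alpha)]$, but it needs $\gamma$. With a clock, ignorance of $\gamma$ costs nothing to first order \cite{GS}. Without one, it costs a factor of four.

\begin{thm}\label{th-bayes}
Every recursive $\tau$ with $\PP_\infty\{\tau<\infty\}<1$ satisfies
\[
\limsup_{\gamma\to0}\frac{\mu_1\bar\Delta_\gamma(\tau)}{\log(1/\gamma)}\ge4 .
\]
The stopping time in \eqref{four} satisfies $\mu_1\bar\Delta_\gamma\le4\log(1/\gamma)+\log(1/\alpha)+K$ for all $\gamma\in(0,1)$.
\end{thm}

\appendix

\section{Appendix: proofs}

A superscript $s$ in $\PP^s_\theta$ and $\EE^s_\theta$ means that $S_0=s$. Since $\mu_1<\infty$, we have $\EE_\infty{\rm e}^{Z_1}=1$. Since also $\mu_1>0$, the variable $Z_1$ takes both signs with positive $\PP_\infty$-probability.

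\begin{proof}[Proof of Theorem \ref{th-stair}]
We let the recursion \eqref{stair} run on after the alarm. Zero increments do not change its value.

\textit{False alarms.} Fix a horizon $T$ and, for active $j$, put
\[
M_j=\sup_s\EE^s_\infty\#\{0\le k\le T:S_k\in I_j\}\le T+1 .
\]
We have ${\rm e}^{S_k}\le{\rm e}^{S_{k-1}+Z_k}+{\rm e}^{S_k}\mathbf 1\{S_k=\lfloor S_{k-1}\rfloor_B\}$. Stopping when $S_k$ first reaches a level $v>s$, we get
\begin{equation}\label{max}
\PP^s_\infty\Bigl\{\max_{k\le T}S_k\ge v\Bigr\}\le{\rm e}^{-v}\Bigl({\rm e}^s+\sum_{i:\,a_i-\epsilon_i<v}{\rm e}^{a_i}M_i\Bigr).
\end{equation}
Here and below, sums involving $M_i$ run over active $i$.

Fix $\eta>0$ with $r_\eta=\PP_\infty\{Z_1<-\eta\mid Z_1\ne0\}>0$, and set
\[
c_*=\frac r4\,r_\eta^{\lceil2/\eta\rceil},\qquad K_1=\frac{2}{c_*\PP_\infty\{Z_1>0\}},\qquad\kappa=\frac1{20K_1}.
\]
We prove by downward induction that $M_j\le K_1r^{-n_j}$. For large $j$ this follows from $M_j\le T+1$. If it holds for all active $i>j$, then
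\begin{equation}\label{tail}
\sum_{i>j}{\rm e}^{a_i}M_i\le\frac1{20}\sum_{i>j}{\rm e}^{a_{i-1}}\le\frac{{\rm e}^{a_j}}{10}.
\end{equation}
By \eqref{max} with $v=a_j-\epsilon_j$, the statistic started at $s\le a_j-2$ then reaches $I_j$ within $T$ steps with probability at most ${\rm e}^{1/2}({\rm e}^{-2}+1/10)<1/2$.

Starting from a point of $I_j$, consider the following attempt to escape. The next $n_j+1$ nonzero increments should be less than $-\epsilon_j$, and the $\lceil2/\eta\rceil$ nonzero increments after them should be less than $-\eta$. The attempt ends when this pattern is completed or broken. Any positive increment breaks it, so its mean duration is at most $1/\PP_\infty\{Z_1>0\}$. By \eqref{eps}, it succeeds with probability at least
\[
\Bigl[r\Bigl(1-\frac1{2n_j}\Bigr)\Bigr]^{n_j+1}r_\eta^{\lceil2/\eta\rceil}\ge c_*r^{n_j}.
\]
On success, the first part of the pattern takes the statistic below $I_j$. The second part takes it to a point at or below $a_j-2$, because $a_{j+1}\le a_j-2$. By the strong Markov property,
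\[
M_j\le\frac1{\PP_\infty\{Z_1>0\}}+\Bigl(1-\frac{c_*r^{n_j}}2\Bigr)M_j ,
\]
which completes the induction. Now \eqref{tail} holds with $j=0$, $a_0=0$. Using \eqref{max} with $s=0$, $v=\log(2/\alpha)$ and letting $T\to\infty$, we obtain \eqref{fa}.

\textit{Delay.} Let $j$ be active and suppose that the statistic has fallen below $I_j$ before time $\theta$. Consider its first passage below $I_j$, starting from the last preceding time at which it was at least $a_j$. This passage has at least $n_j$ negative increments and no increment greater than $\epsilon_j$. Hence either some increment lies in $(0,\epsilon_j]$, or $n_j$ consecutive nonzero increments are negative. By \eqref{eps} this has probability at most $2\theta r^{n_j}$, so
\begin{equation}\label{pass}
\PP_\infty\{S_{\theta-1}<a_j-1\}\le K\theta{\rm e}^{-H_j}.
\end{equation}
For $j=0$ and for inactive $j$, the numbers $H_j$ are bounded, and \eqref{pass} holds after increasing $K$.

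Since $S_k\ge S_{k-1}+Z_k$, Wald's identity and Lorden's bound $\EE_1(Z_1)_+^2/\mu_1$ on the mean overshoot \cite{Lo} give
\[
\mu_1\Dc(\theta;\tau)\le\log(2/\alpha)+\EE_\infty(-S_{\theta-1}\mid\tau\ge\theta)+K.
\]
Moreover, $-s\le1+\sum_{j\ge1}H_j\mathbf 1\{s<a_{j-1}-1\}$ for all $s$. Together with \eqref{pass} and $\PP_\infty\{\tau\ge\theta\}\ge1/2$, this proves \eqref{upper}.

Now let $H_j=2^j$ and $x=\log(K\theta)$, where we may assume $x\ge2$. Choose $J$ with $2^J\le x<2^{J+1}$. The sum in \eqref{upper} is at most
\[
2^{J+2}\bigl(1+{\rm e}^{x-2^{J+1}}\bigr)+\sum_{j\ge J+3}2^j\exp(-2^{j-2}).
\]
The last series is bounded. The first term is convex in $x$ and is at most $4x+2$ at both ends of $[2^J,2^{J+1}]$. This proves \eqref{four}.
\end{proof}

\medskip
The next three lemmas concern an arbitrary recursive stopping time. Put $S_k=+\infty$ for $k\ge\tau$. The resulting process is a homogeneous Markov chain under both $\PP_\infty$ and $\PP_1$, and two copies driven by the same data stay ordered. We use nothing else about \eqref{rec}.

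We measure the distance to the alarm by
\[
D(s)=\mu_1\EE_1^s\tau\in(0,\infty]\quad(s<A),\qquad D(+\infty)=0 .
\]
This function is nonincreasing. Writing $D_k=D(S_k)$, we have
\begin{equation}\label{repr}
\mu_1\bigl[\Dc(\theta;\tau)+1\bigr]=\EE_\infty(D_{\theta-1}\mid D_{\theta-1}>0).
\end{equation}
The first lemma is a version of the usual change of measure argument, cf.\ \cite{Lai}.

\begin{lemma}\label{l-climb}
Let $0\le x\le z$, $z\ge1$, $n=\lceil(z-x+z^{2/3})/\mu_1\rceil$ and $T_x=\min\{k\ge0:D_k\le x\}$. If $D(s)\le z$, then
\[
\PP^s_\infty\{T_x\le n\}\ge\exp\bigl[-(z-x)-Kz^{2/3}\bigr].
\]
\end{lemma}

\begin{proof}
On $\{T_x>n\}$ we have $\tau>n$ and $D_n>x$. By the Markov property,
\[
z\ge D(s)\ge(\mu_1n+x)\PP_1^s\{T_x>n\}\ge(z+z^{2/3})\PP_1^s\{T_x>n\}.
\]
Thus $\PP_1^s\{T_x\le n\}\ge z^{-1/3}/2$. Let $\Lambda_n=Z_1+\cdots+Z_n$. Since $n\le Kz$, Chebyshev's inequality gives $\PP_1\{\Lambda_n>\mu_1n+K'z^{2/3}\}\le z^{-1/3}/4$ for a suitable constant $K'$. Therefore
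\[
\PP_\infty^s\{T_x\le n\}\ge\EE_1^s\,{\rm e}^{-\Lambda_n}\mathbf 1\{T_x\le n\}\ge\tfrac14z^{-1/3}\exp\bigl(-\mu_1n-K'z^{2/3}\bigr).\qedhere
\]
\end{proof}

For integers $y\ge0$ define
\[
G(y)=\sum_{k\ge0}\PP_\infty\{0<D_k\le y\},\qquad\nu(y)=\log[1+G(y)].
\]
The function $\nu$ is nondecreasing and $\nu(0)=0$. For an integer $N\ge1$, call a level $y\ge1$ \textit{$N$-heavy} if
\begin{equation}\label{heavy}
\sum_{k<N}\PP_\infty\{y-1<D_k\le y\}\ge Ny^{-4}.
\end{equation}
Let $N_y$ be the supremum of such $N$, with $N_y=1$ if there is none. Put $\ell_y=\lceil\log N_y\rceil$ and $\ell_0=0$.

The next lemma is the key step. It says that $\nu$ has slope essentially at most one, and is essentially flat on $[y,y+\ell_y]$.

\begin{lemma}\label{l-flat}
All $\nu(y)$ and $\ell_y$ are finite, and for integers $0\le y\le z$
\begin{align}
\ell_y&\le\nu(y)+Ky^{2/3},\label{f1}\\
\nu(z)&\le\nu(y)+(z-y-\ell_y)_++Kz^{2/3}.\label{f2}
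\end{align}
\end{lemma}

\begin{proof}
Fix integers $0\le x<z$ and $N\ge1$, and cut the time axis into blocks of length $N$. A finite time $k\le\tau$ with $D_k\le x$ is a \textit{visit}. In particular, $\tau$ is a visit when it is finite. The earliest visit in a block is a \textit{first visit}. Let $R$ be the number of first visits.

We count the times $k$ with $0<D_k\le z$. At most $NR$ of them occur at or after a visit in their own block. Call the others \textit{quiet}; whether $k$ is quiet is known at time $k$. Let $n$ be as in Lemma \ref{l-climb}, and let $\rho$ be the lower bound given there. A quiet time is followed by a visit within $n$ steps with conditional probability at least $\rho$. The earliest such visit is a first visit, and each first visit arises in this way from at most $n$ quiet times. Hence
\begin{equation}\label{count}
G(z)\le(N+n/\rho)\,\EE_\infty R\le\bigl[N+\exp(z-x+Kz^{2/3})\bigr]\EE_\infty R.
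\end{equation}

For $x=0$ we have $R\le1$. Taking $N=1$ proves \eqref{f2} for $y=0$, so $G$ is finite. If $y$ is $N$-heavy, then
\begin{equation}\label{NG}
N\le y^4G(y).
\end{equation}
So $N_y$ is finite and \eqref{f1} holds.

Now let $y\ge1$, $x=y-1$ and $N=N_y$. If $N_y=1$, then \eqref{f2} follows from \eqref{count} and $\EE_\infty R\le1+G(y)$. Otherwise $y$ is $N$-heavy. Let $E=\{s:y-1<D(s)\le y\}$. By \eqref{heavy} and the strong Markov property at the first entrance into $E$,
\[
\sup_{s\in E}\ \sum_{k<N}\PP^s_\infty\{D_k\le y\}\ge Ny^{-4}.
\]
Every state $s'$ with $D(s')\le y-1$, including $+\infty$, lies above all points of $E$. Since trajectories stay ordered,
\[
\sum_{k<N}\PP^{s'}_\infty\{D_k\le y\}\ge Ny^{-4}.
\]
Apply this to the window $[k,k+N)$ following each first visit $k$. Each time belongs to at most two windows, and all windows end before $\tau+N$. Therefore
\[
Ny^{-4}\,\EE_\infty R\le2[G(y)+N].
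\]
By \eqref{NG}, $\EE_\infty R\le4y^8G(y)/N$. Substituting this in \eqref{count}, we get
\[
G(z)\le4y^8G(y)\bigl[1+N_y^{-1}\exp(z-y+1+Kz^{2/3})\bigr],
\]
and \eqref{f2} follows.
\end{proof}

\begin{lemma}\label{l-bids}
There is an admissible $h$ such that $C_h(\ell_y)\le y+Ky^{5/6}$ for all $y\ge1$.
\end{lemma}

\begin{proof}
Call a level $y\ge1$ \textit{deep} if $\ell_y\ge y^{5/6}$. Let $F$ be the union of the intervals $[y,y+\ell_y]$ over deep $y$. We first show that for integers $z\ge1$
\begin{equation}\label{meas}
\nu(z)\le z-|F\cap[0,z]|+Kz^{5/6},
\end{equation}
where $|\cdot|$ is Lebesgue measure.

From the intervals $[y,\min\{y+\ell_y,z\}]$ with deep $y<z$, choose a minimal subfamily with the same union. No point lies in more than two chosen intervals. Apart from at most two containing $z$, those with $2^i\le y<2^{i+1}$ have length at least $2^{5i/6}$, so there are at most $4\cdot2^{i/6}$ of them. The subfamily therefore has at most $Kz^{1/6}$ members, and it leaves at most $Kz^{1/6}$ gaps in $[0,z]$. By \eqref{f2}, $\nu$ increases by at most $Kz^{2/3}$ over a chosen interval. Over a gap it increases by at most the length of the gap plus $Kz^{2/3}$. Adding these increments gives \eqref{meas}.

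Next put $g_0=0$ and define successively
\begin{align*}
y_j&=\min\{y\text{ deep}:\ \ell_y>g_{j-1}\},\\
g_j&=\min\{g\in\{0,1,\ldots\}:\ \ell_y\le g\text{ for all deep }y\le y_j+g\},
\end{align*}
stopping if $y_j$ does not exist. The argument below shows that $g_j$ is finite. The definitions give $y_{j+1}>y_j+g_j$.

For each integer $0\le g<g_j$ there is a deep $y\le y_j+g$ with $\ell_y\ge g+1$. We may take $y\ge y_j$, because $\ell_{y_j}$ exceeds the value of $\ell$ at every earlier deep level. Then $[y_j+g,y_j+g+1]\subset[y,y+\ell_y]$. So the disjoint intervals $[y_i,y_i+g_i)$, $i\le j$, lie in $F$. Applying \eqref{f1} to this $y$, and \eqref{meas} to $z=y_j+g$, we find
\[
g<\ell_y\le y_j-(g_1+\cdots+g_{j-1})+K(y_j+g)^{5/6}.
\]
This forces $g\le Ky_j$. Hence $g_j$ is finite, and taking $g=g_j-1$ gives
\begin{equation}\label{sumg}
g_1+\cdots+g_j\le y_j+Ky_j^{5/6}.
\end{equation}

Assign the bid $g_j$ to the point $y_j$, and for $i\ge1$ assign the bid $2^i$ to the point $2^{6(i-1)/5}$. By \eqref{sumg}, the bids assigned to $[1,y]$ have sum at most $y+Ky^{5/6}$. One of them is at least $\ell_y$. Indeed, if $y$ is deep, take $g_j$ for the last $y_j\le y$. If not, take the largest of the bids $2^i$, which exceeds $y^{5/6}$.

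List all bids in the order of their points, with the bids $2^i$ first in case of ties. Let $h$ consist of those bids that exceed all their predecessors. Then $C_h(\ell_y)\le y+Ky^{5/6}$. Finally, the bid $2^i$, $i\ge2$, is preceded by $2^{i-1}$, and the bid $g_j\le Ky_j$ is preceded by one exceeding $y_j^{5/6}$. Hence $h_{j+1}\le Kh_j^{6/5}$, and $h$ is admissible.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th-main}]
(a) By increasing $K$ we may assume that $N$ is large. Take $h$ from Lemma \ref{l-bids} and write $C=C_h(\log N)\ge\log N$. If $y$ is $N$-heavy, then $\ell_y\ge\log N$, so $y+Ky^{5/6}\ge C$. Thus, for a suitable constant $K'$, no level up to $y^*=\lfloor C-K'C^{5/6}\rfloor$ is $N$-heavy.

Put $y_*=\lfloor\frac12\log N\rfloor$. By \eqref{f2} with $y=0$, we have $G(y_*)\le KN^{3/4}$. Therefore
\[
\sum_{k<N}\PP_\infty\{0<D_k\le y^*\}\le G(y_*)+N\sum_{y>y_*}y^{-4}\le\frac{KN}{(\log N)^3}.
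\]
Hence $\PP_\infty\{0<D_{\theta-1}\le y^*\}\le1/\log N$ for all $\theta\le N$, with at most $KN/(\log N)^2$ exceptions. Also $\PP_\infty\{D_{\theta-1}>0\}\ge1-\alpha$ for $\theta\le N$. For the nonexceptional $\theta$, \eqref{repr} yields
\[
\mu_1\bigl[\Dc(\theta;\tau)+1\bigr]\ge y^*\Bigl[1-\frac1{(1-\alpha)\log N}\Bigr],
\]
which implies the claim.

(b) We may assume $\alpha\le1/2$. Apply Theorem \ref{th-stair} with $H_j=h_j+\lceil3\log h_{j+1}\rceil$. Let $C=C_h(\log\theta)=h_1+\cdots+h_J$. Then $J\le\sqrt{2C}$ and $\log h_{J+1}=O(\log C)$. So the terms $j\le J$ in \eqref{upper} sum to at most $C+O(\sqrt C\log C)$. For $j>J$ we have $\theta{\rm e}^{-H_{j-1}}\le h_j^{-3}$ and $H_j=O(h_j)$, so the remaining terms sum to $O(1)$. Since $C\ge\log\theta$, the claim follows.
\end{proof}

Put $\Psi_c(x)=x\,[4-(\log2)^2q_{m,c}(\log x)]$. This function is increasing for large $x$.

\begin{lemma}\label{l-osc}
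If $c<1$, there is an admissible $h$ with $C_h(x)\le\Psi_c(x)$ for all large $x$. If $c>1$, there is none.
\end{lemma}

\begin{proof}
The inequality in question is equivalent to $h_1+\cdots+h_{j+1}\le\Psi_c(h_j)$ for all large $j$. Write $h_1+\cdots+h_j=2^ju_j$, so that $h_j=2^{j-1}(2u_j-u_{j-1})$. The condition becomes
\begin{equation}\label{diff}
2u_j-u_{j-1}-u_{j+1}\ge\frac{(\log2)^2}4\,q_{m,c}(\log h_j)\,(2u_j-u_{j-1}).
\end{equation}
Let $Q_c(t)=\frac14(\log2)^2q_{m,c}(t\log2)$. We use two facts.

First, replacing $t$ by $t+O(\log t)$, or multiplying by $1+O(1/t)$, changes $Q_c(t)$ by $O(t^{-3}\log t)$. This is of smaller order than $|Q_c(t)-Q_{c'}(t)|$ for any $c'\ne c$.

Second, for $\omega\ge0$ the function
\[
V_\omega(t)=[L_0(t)\cdots L_m(t)]^{1/2}\cos[\omega L_{m+1}(t)]
\]
solves $V''+\frac14q_{m,1+4\omega^2}V=0$. This follows by induction on $m$ from the identity $[\sqrt t\,\phi(\log t)]''=t^{-3/2}[\phi''-\phi/4](\log t)$, starting with $\phi(t)=\cos\omega t$. Thus $w_\omega(t)=V_\omega(t\log2)$ solves $w''+Q_{1+4\omega^2}w=0$.

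Let $c<c'<1$, and take $u_j=w_0(j)$ for large $j$. Then $\log h_j=j\log2+O(\log j)$ and $u_{j-1}=u_j[1+O(1/j)]$. By the mean value theorem, the left side of \eqref{diff} equals $Q_1(j)u_j[1+O(1/j)]$. So \eqref{diff} holds with $c'$ for all large $j$. Round the numbers $2^ju_j$ down to integers and discard finitely many initial bids. This changes the remaining bids and their partial sums by $O(1)$, and gives an admissible sequence that works for $c$.

Now let $c>1$, and suppose that \eqref{diff} holds for all large $j$. The positive sequence $u_j$ is then eventually concave. Hence it is eventually nondecreasing, $u_j=O(j)$ and $u_{j+1}=u_j[1+O(1/j)]$. In particular, $2u_j-u_{j-1}\ge u_j$ and $\log h_j=j\log2+O(\log j)$.

Interpolate $u_j$ linearly, and let $\bar u(t)$ be the average of the interpolant over $[t-\frac12,t+\frac12]$. The function $\bar u$ is positive and continuously differentiable. For $|t-j|<\frac12$ and large $j$,
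\[
\bar u''(t)=u_{j+1}-2u_j+u_{j-1},\qquad\bar u(t)\le u_{j+1}.
\]
Choose $\omega>0$ with $c'=1+4\omega^2<c$. By \eqref{diff} and the first fact, $-\bar u''\ge Q_{c'}\bar u$ for almost all large $t$. Take large consecutive zeros $t_1<t_2$ of $w=w_\omega$ with $w>0$ between them. Then
\[
0\le\int_{t_1}^{t_2}(\bar u\,w''-w\,\bar u'')\,dt=\bar u(t_2)w'(t_2)-\bar u(t_1)w'(t_1)<0,
\]
a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th-four}]
For $c\ne c'$ we have $x^{5/6}=o(|\Psi_c(x)-\Psi_{c'}(x)|)$. If $c<1$, apply Lemma \ref{l-osc} with some $c'\in(c,1)$, and then Theorem \ref{th-main}(b). The case $c=1$ follows because $q_{m,1}\le q_{m+1,1/2}$.

Let $c>1$, and suppose that the stated bound holds for some recursive $\tau$ satisfying \eqref{fa}. Take $h$ from Theorem \ref{th-main}(a). For large $x$ put $N=\lceil{\rm e}^x\rceil$ and choose a nonexceptional $\theta\in(N/2,N]$. Then
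\[
\bigl[1-Kx^{-1/6}\bigr]C_h(x)\le\mu_1\Dc(\theta;\tau)\le\Psi_c(\log N)=\Psi_c(x)+O(1).
\]
So $C_h(x)\le\Psi_{c'}(x)$ for any fixed $c'\in(1,c)$ and all large $x$. This contradicts Lemma \ref{l-osc}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th-wiener}]
Solutions with different initial values and the same input $Y$ are continuous, and by pathwise uniqueness they coincide after meeting. So they stay ordered. The stopped process, sampled at integer times, is a homogeneous Markov chain under $\PP_\infty$ and $\PP_1$. Hence the proof of Theorem \ref{th-main}(a) applies as it stands.

For the upper bounds it suffices to establish \eqref{fa} and \eqref{upper}. Let $\Lambda_t=\delta Y_t-\mu_1t$ be the log-likelihood ratio. Take a smooth $\beta\ge0$ that vanishes outside the intervals $[a_j-\frac12,a_j]$, $j\ge1$, and has integral $H_j-1$ over the $j$-th of them. Define
\[
dS_t=d\Lambda_t+\mu_1\beta(S_t)\,dt,\qquad S_0=0,\qquad A=\log(2/\alpha).
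\]
Under $\PP_\infty$ this diffusion has scale density $\psi(s)=\exp\bigl(s+\int_s^0\beta\bigr)$. On $[a_{j+1},a_j]$, $j\ge0$, we have $\psi(s)\le{\rm e}^{s-a_j-j}$. Thus $I=\int_{-\infty}^0\psi<2$, and the probability of reaching $A$ is $I/(I+{\rm e}^A-1)\le\alpha$.

Next, $\psi\le{\rm e}\,\psi(a_j)$ on $[a_j,a_j+1]$ and $\psi\ge{\rm e}^{H_j-2}\psi(a_j)$ on $[a_j-1,a_j-\frac12]$. So from $a_j$ the process reaches $a_j-1$ before $a_j+1$ with probability at most $2{\rm e}^{3-H_j}$. Since $\beta\ge0$, a descent from $a_j+1$ to $a_j$ takes at least as long as $\Lambda$ takes to fall by one. These lower bounds are i.i.d.\ and positive, so the mean number of descents completed by time $\theta$ is at most $K\theta$. This proves \eqref{pass}.

After the change the drift is at least $\mu_1$, so the mean time to reach $A$ from $s$ is at most $(A-s)/\mu_1$. Now \eqref{upper} follows as in Theorem \ref{th-stair}.
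\end{proof}

\begin{proof}[Proof of Theorem \ref{th-bayes}]
Suppose \eqref{fa} holds with some $\alpha<1$. Then $\bar\Delta_\gamma(\tau)$ is an average of the $\Dc(\theta;\tau)$ with weights at most $\gamma(1-\gamma)^{\theta-1}/(1-\alpha)$. Apply Theorem \ref{th-main}(a) with $N=\lceil\gamma^{-1}\log(1/\gamma)\rceil$. The values $\theta>N$ and the exceptional values have total weight $O(1/\log(1/\gamma))$. Therefore
\[
\mu_1\bar\Delta_\gamma(\tau)\ge[1-o(1)]\,C_h\bigl(\log(1/\gamma)\bigr).
\]
Lemma \ref{l-osc} implies $\limsup_xC_h(x)/x\ge4$, which gives the first claim.

For $\alpha\le1/2$, the weighted mean of $\theta$ is at most $2/\gamma$. The second claim follows from \eqref{four} and Jensen's inequality.
\end{proof}

\end{document}
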